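# The Threshold Ratchet: Tight Convergence of Importance-Aware Submodel Extraction via Frozen Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In importance-aware submodel extraction (FIARSE), federated clients train the weights of largest magnitude while the remaining weights stay frozen. The objective jumps whenever the mask changes, and existing analyses absorb this effect in an error term that need not vanish. We ask whether the method reaches a stationary point of its own objective, and how fast.

Suppose that every weight faces a single threshold, masks are refreshed once per round, and the sampling noise is non-degenerate. We show that the frozen weights then form a ratchet that pays for the mask changes. This yields convergence with no error floor, and a matching lower bound gives the worst-case order for every non-increasing schedule of small step sizes. The optimal rate is $\Theta(T^{-1/3})$, and the customary step size $1/\sqrt T$ can fail. A vanishing schedule succeeds on all instances if and only if $\sum_t\eta_t^2=\infty$, which reverses the Robbins–Monro condition. Counterexamples show that none of the three hypotheses can simply be dropped. Finally, shrinking each weight when it leaves the submodel restores the rate $O(T^{-1/2})$.

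## 1 Introduction

Federated learning (FL) often involves clients that cannot hold the full model, so the server sends each client a submodel. FIARSE, proposed by Wu et al. [1], selects the weights of largest magnitude, as does the earlier pruning-greedy method [2]. A weight that no client selects keeps its value and may be selected again later.

Wu et al. formulate this as minimizing the average loss of the extracted submodels. Their theorem concerns a different quantity, the gradient of the *dense* model, and bounds its squared norm by $O(1/\sqrt T)$ plus a masking error. This leaves a basic question: **do the submodels that the clients actually use ever finish training?**

The difficulty is that an arbitrarily small step can exchange an active weight with a frozen one and raise the loss by a constant. Our starting point is that the sorted magnitudes of the frozen weights never increase. Under sampling noise, an exchange consumes frozen mass of order $\eta$ on average, where $\eta$ is the step size. Hence only $O(1/\eta)$ costly exchanges occur in expectation. This order is attained, so smaller steps allow more setbacks.

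**Contributions.** Let $g_t$ be the gradient of the submodel objective in round $t$.

- **Theoretically**, we prove that
$$\sum_t\eta_t^2\,\mathbb E\|g_t\|^2=O\Big(1+\sum_t\eta_t^3\Big)$$
under partial participation and with no assumption on the masking error (Theorem 5.3). This is the classical inequality for stochastic gradient descent (SGD) with both exponents raised by one. To our knowledge, it is the first floor-free rate for these methods on general smooth non-convex losses.
- **Conversely**, we prove a matching lower bound for each non-increasing schedule (Theorem 6.1). Reaching $\mathbb E\|g_t\|^2\le\varepsilon^2$ takes $\Theta(\varepsilon^{-6})$ rounds, against $O(\varepsilon^{-4})$ for SGD. Stationarity can fail altogether with two thresholds, with re-masking inside a round, or without noise (Proposition 6.3).
- **Algorithmically**, we add one server operation that recovers $O(\varepsilon^{-4})$ without the noise assumption and without importance scores (Theorem 5.5).

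## 2 Related Work

**Weight-Dependent Masks.** The bounds for dynamic pruning with feedback [3], pruning-greedy [2] and FIARSE [1] all contain a residual caused by masking. So does the recent analysis of Fisher-based selection [4]. Mohtashami et al. [5] study the same masked gradient as we do. They multiply both the step size and the gradient in their guarantee by an alignment factor, which depends on the dense gradient and may vanish. Our bound has neither a residual nor an alignment factor.

**Weight-Independent Masks.** Demidovich et al. [6] and Deng et al. [7] prove convergence for the objective induced by random or rolling masks. We follow them in measuring stationarity on the masked objective. Their masks do not depend on the weights, so their objectives are smooth. Ours is discontinuous, and this changes the exponent.

**Mask Dynamics in Sparse Training.** Magnitude masks have been observed to stabilize during training [1, 8]. For straight-through training, Hu et al. [9] connect mask oscillation with the discontinuity of the loss, and Zhou et al. [10] damp it by decaying the pruned weights. Our shrinkage step adapts the latter idea. What we add is a bound on the total cost of mask changes and a proof that its order is tight.

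## 3 Preliminary: Magnitude-Based Submodel Extraction

**Problem Formulation.** There are $N$ clients with losses $F_i:\mathbb R^d\to\mathbb R$. Norms are Euclidean unless indicated. As in [1, Appendix D.1], the coordinates are partitioned into $m$ *shards*, and $m=1$ gives model-wise extraction. The mask $M^{(i)}(x)\in\{0,1\}^d$ keeps the $k_{i,B}$ entries of largest magnitude in each shard $B$, with ties broken by index. The objective [1, Equation (2)] and its stationarity measure are
$$\Phi(x)=\frac1N\sum_i F_i\big(M^{(i)}(x)\odot x\big),\qquad g(x)=\frac1N\sum_i M^{(i)}(x)\odot\nabla F_i\big(M^{(i)}(x)\odot x\big).$$
Away from ties, $g=\nabla\Phi$. We write $g_t=g(x_t)$, where $x_t$ is the global model in round $t$.

**Existing Solutions.** In each round, the server draws a uniformly random set $\mathcal A_t$ of $A$ clients. Each takes $K$ gradient steps of size $\eta_t/K$ on its submodel. Every weight then receives the average update of the sampled clients that hold it, and is unchanged if there are none [1, Appendix C.1]. There are two local rules.

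- **Pruning-greedy** keeps the mask fixed during the round.
- **FIARSE** fixes, in each shard, the threshold $\theta$ equal to the smallest magnitude received. At every local step it masks the weights that have fallen below $\theta$. It also multiplies coordinate $j$ of the gradient by the *bias*
$$D_j=1+\frac{2|x_j|\theta}{(|x_j|+\theta)^2}\in[1,\tfrac32],$$
where $D_j=1$ if $\theta=0$.

We call pruning-greedy with any $K$, and FIARSE with $K=1$, the *round-wise methods*, because their masks change only between rounds.

**Limitations.** The usual analysis compares each update with a gradient step on the dense loss. The discrepancy is controlled by the size of the pruned weights and does not shrink with the step size. Tracking $\Phi$ avoids this discrepancy, but requires control of the jumps of $\Phi$.

## 4 The Threshold Ratchet

**Solution Overview.** Call a system *single-threshold* if each shard $B$ has a budget $k_B\ge1$ such that $k_{i,B}\in\{0,k_B\}$ for all $i$, and at least one client holds the shard. For $m=1$, this means equal capacities. For $m>1$, capacities may differ because clients may hold different shards. Proposition 6.3(a) shows that this restriction is necessary, and we assume it until Section 6.3.

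Let $M(x)$ keep the $k_B$ largest magnitudes of each shard. These weights are *active* and the others are *frozen*. Let $P_i$ be the indicator vector of the shards held by client $i$, and define
$$F(y)=\frac1N\sum_iF_i(P_i\odot y),\qquad y_t=M(x_t)\odot x_t,\qquad r_t=x_t-y_t .$$
Then $\Phi(x_t)=F(y_t)$ and $g_t=M(x_t)\odot\nabla F(y_t)$. We will charge the jumps of $\Phi$ to the frozen mass $\|r_t\|_1$.

### 4.1 Monotonicity of the Frozen Weights

Within a shard, let $\theta(x)$ be the smallest active magnitude. Let $\tau(x)$ be the largest frozen magnitude, or $0$ if nothing is frozen.

**Lemma 4.1 (Ratchet).** *Fix a shard with at least one frozen weight. Let $x'$ agree with $x$ on the weights frozen at $x$, and let $\delta$ be the decrease in the shard's frozen $\ell_1$ mass from $x$ to $x'$.*

*(a) The sorted frozen magnitudes of $x'$ are entrywise at most those of $x$. In particular, $\delta\ge0$ and $\tau(x')\le\tau(x)$.*

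*(b) If the active set changes, then $\theta(x')-\tau(x')\le\delta$.*

*(c) For every $j$ active at $x$, we have $\delta\ge\tau(x)-|x'_j|$.*

The proof is in Appendix A.1. By (b), an exchange either consumes much frozen mass or leaves an active weight just above $\tau$. In the second case, noise can push that weight well below $\tau$ in the next round, and by (c) the mass is consumed then.

### 4.2 Algorithm Description

Algorithm 1 contains the round-wise methods as the case $\beta=0$. For $\beta>0$, Step 4 makes every exchange consume a fixed fraction of the entering weight. The server only needs the mask it has just sent out.

> **Algorithm 1.** Submodel extraction with optional shrinkage
>
> **Input:** $x_0$, step sizes $\eta_t>0$, shrinkage $\beta\in[0,1]$. For $t=0,1,\dots$:
>
> 1. Sample $\mathcal A_t$ and send $P_i\odot y_t$ to each $i\in\mathcal A_t$.
> 2. Run the local rule of a round-wise method on these clients.
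> 3. Average the updates over the holders of each weight to obtain $x'$.
> 4. Multiply by $1-\beta$ every entry of $x'$ that is active at $x_t$ and frozen at $x'$. Call the result $x_{t+1}$.

## 5 Convergence Analysis

Define $h(y,\mathcal A)$ shard by shard as the average of $\nabla F_i(P_i\odot y)$ over the clients $i\in\mathcal A$ that hold the shard. It is zero on a shard with no sampled holder.

**Assumption 5.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz and has norm at most $G$. Moreover, $F\ge F_*$.

**Assumption 5.2 (Non-Degenerate Sampling).** There are $s\in(0,G]$ and $p\in(0,1]$ such that, for all $y$ and all $j$ with $0<|y_j|\le2\|r_0\|_\infty$,
$$\mathbb P_{\mathcal A}\big(\operatorname{sign}(y_j)\,h_j(y,\mathcal A)\ge s\big)\ge p .$$

Smoothness and bounded gradients are also assumed in [2, 3]. The second assumption says that every small weight has some chance of being pushed toward zero by the sampled clients. It allows discrete noise. Neither assumption requires the submodel to approximate the dense model.

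**Theorem 5.3.** *Suppose that Assumptions 5.1 and 5.2 hold, $\beta=0$, and $(\eta_t)$ is non-increasing with $\eta_0\le s/(2LG)$. Then, for all $0\le t_0<T$,*
$$\sum_{t=t_0}^{T-1}\eta_t^2\,\mathbb E\|g_t\|^2\le\eta_{t_0}\big(\mathbb E\Phi(x_{t_0})-F_*\big)+C_1+C_2\sum_{t=t_0}^{T-1}\eta_t^3,\tag{1}$$
*where*
$$C_1=G\|r_0\|\Big(9m\eta_0+\frac{16\|r_0\|_1}{ps}\Big),\qquad C_2=9m\sqrt d\,LG^2 .$$

The proof is in Appendix A.2. Put $\Delta=\Phi(x_0)-F_*$ and
$$\mathcal E_T=\min_{0\le t_0<T}\Big(\eta_{t_0}+\frac1{\sum_{t=t_0}^{T-1}\eta_t^2}\Big).$$
Dividing (1) by $\sum_{t=t_0}^{T-1}\eta_t^2$ gives the following.

**Corollary 5.4.** *Under the hypotheses of Theorem 5.3:*

*(a) A constant step size $\eta$ gives*
$$\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le\frac{\Delta}{\eta T}+\frac{C_1}{\eta^2T}+C_2\eta,$$
*which is $O(T^{-1/3})$ for $\eta\propto T^{-1/3}$.*

*(b) If $\eta_t\to0$ and $\sum_t\eta_t^2=\infty$, then $\min_{t<T}\mathbb E\|g_t\|^2\to0$.*

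*(c) If $F$ is also bounded above, then $\min_{t<T}\mathbb E\|g_t\|^2=O(\min\{1,\mathcal E_T\})$, uniformly over the admissible schedules.*

Part (c) also uses $\|g_t\|\le G$. With shrinkage, the classical exponents return (Appendix A.3).

**Theorem 5.5.** *Under Assumption 5.1 alone, Algorithm 1 with $\beta>0$ satisfies*
$$\sum_{t<T}\eta_t\,\mathbb E\|g_t\|^2\le\Delta+\frac{2G\|r_0\|_1}{\beta}+4mLG^2\sum_{t<T}\eta_t^2 .$$
*In particular, $\eta_t=T^{-1/2}$ gives the rate $O(T^{-1/2})$.*

**Remark 5.6.** If $r_0=0$, then $C_1=0$ and Corollary 5.4(a) has the form of the usual SGD bound [11]. The term $C_1/(\eta^2T)$ is the price of re-ranking. It vanishes as $T\to\infty$ even when the frozen weights stay large, whereas the residuals in [1–4] need not. Those works bound an unmasked gradient. Converting their bounds into bounds on $g_t$ retains the residual.

## 6 Lower Bounds

### 6.1 Setup

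The hard instances have one shard, four weights $x=(a,b,z,q)$, budget $3$, and two clients $\pm$, of which one is sampled per round. For $\alpha<\omega$, define
$$\lambda_{\alpha,\omega}(\xi)=\max\{0,\min\{1,\xi-\alpha,\omega-\xi\}\},\qquad I_{\alpha,\omega}(\xi)=\int_{-\infty}^{\xi}\lambda_{\alpha,\omega},\qquad\chi=I_{0,2}.$$
Thus $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[2,\infty)$. For $\varepsilon\in(0,1]$, put $w=\varepsilon(z-9)-5$ and $\sigma=35$, and let
$$\begin{aligned}
V(a,w)&=-\chi(a)\Big[I_{0,8}(a)+I_{-5,4}(w)+2\chi(w-1)\big(8-I_{0,9}(a)\big)\Big],\\
F(x)&=V(a,w)+V(b,-w)-\cos q,\\
F_\pm(x)&=F(x)\pm\Big(q+\sigma\sum_{j=1}^4I_{-7,7}(x_j)\Big).
\end{aligned}\tag{2}$$

We start from $a_0=8$ and $b_0=3$, with $z_0,q_0\ge9$, so $\|r_0\|=3$. Assumption 5.1 holds with absolute constants $L$ and $G$. The bracket in $V$ lies in $[0,31]$, and direct estimates give $|F|\le63$ and $|\partial_jF|\le34$. Hence $\partial_jF_+\ge1$ and $\partial_jF_-\le-1$ whenever $|x_j|\le6$. So Assumption 5.2 holds with $s=1$ and $p=1/2$.

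The weights $a$ and $b$ compete for one slot. While $a$ is active, $w$ rises until it drives $a$ out. While $b$ is active, $w$ falls until it drives $b$ out. The weight $q$ penalizes large step sizes.

### 6.2 Performance under Non-Increasing Schedules

**Theorem 6.1.** *There are absolute constants $c,\bar\eta>0$ such that the following holds for FIARSE and for pruning-greedy with $K=1$. Let $(\eta_t)$ be non-increasing with $\eta_0\le\bar\eta$.*

*(a) For every $T$, some instance (2) satisfies $\min_{t<T}\mathbb E\|g_t\|^2\ge c\min\{1,\mathcal E_T\}$.*

*(b) If $\sum_t\eta_t^2<\infty$, then some instance satisfying Assumptions 5.1 and 5.2 has $\inf_{t\ge0}\|g_t\|\ge\varepsilon$ with probability at least $1/2$, for some $\varepsilon>0$.*

The proof is in Appendix B. We combine it with Corollary 5.4 and the inequality $\eta+1/(T\eta^2)\ge T^{-1/3}$.

**Corollary 6.2.** *For these methods and schedules, consider all instances with the dimension and constants of Section 6.1. The worst-case value of $\min_{t<T}\mathbb E\|g_t\|^2$ is $\Theta(\min\{1,\mathcal E_T\})$, and the best schedule gives $\Theta(T^{-1/3})$. A vanishing schedule drives this quantity to zero on every instance if and only if $\sum_t\eta_t^2=\infty$.*

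| Step size | Worst-case order |
|---|---|
| $\eta\propto T^{-1/3}$ | $T^{-1/3}$ |
| $\eta=T^{-1/2}$, as in [1] | $1$ |
| $\eta_t\propto(t+1)^{-\alpha}$, $0<\alpha<1/2$ | $T^{-\alpha}+T^{2\alpha-1}$ |
| $\eta_t\propto(t+1)^{-1/2}$ | $1/\log T$ |
| $\sum_t\eta_t^2<\infty$, as in Robbins–Monro [12] | $1$ |

The second row does not contradict the theorem of [1], which retains a masking error and assumes that the masked loss is smooth.

### 6.3 Performance outside the Assumptions

**Proposition 6.3.**

*(a) Two thresholds. Suppose that a shard of size $n$ has two different nonzero budgets. There is a loss, common to all clients, that is bounded below, has a bounded Lipschitz gradient, and satisfies $\|g(x)\|\ge1/(16nN^2)$ for every $x$.*

*(b) Re-masking inside a round. There is a single-threshold instance satisfying both assumptions on which FIARSE has $\mathbb E\|g_t\|^2\ge1/144$ for all $t$, for every $K\ge2$ and all step sizes $\eta_t\le1/3$.*

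*(c) No noise. For every constant step size $\eta\le1/9$, there is a one-client instance satisfying Assumption 5.1 on which FIARSE with $K=1$ has $\|g_t\|\ge1/3$ for all $t$.*

The proofs are in Appendix C. Part (a) is a property of the objective, so it applies to every algorithm. In particular, it covers the capacity profile $\{1/64,1/16,1/4,1\}$ used in [1].

## 7 Conclusion

With a single threshold per weight, the frozen weights pay for the jumps of the submodel objective. This gives a floor-free guarantee with the tight rate $T^{-1/3}$, and shrinking the evicted weights improves it to $T^{-1/2}$. With nested thresholds, the objective may have no stationary point at all.

These results are worst-case and do not dispute the empirical accuracy of FIARSE. They are tight in the horizon and the schedule, but we do not claim tightness in $d$, $p$ or $r_0$. Adaptive step sizes, and weaker notions of stationarity for nested thresholds, remain open.

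## Appendix A. Proofs of the Upper Bounds

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before $\mathcal A_t$ is drawn. Put $U=\frac32\sqrt m\,G$. The function $F$ is $L$-smooth and $G$-Lipschitz.

### A.1 Useful Lemmas

**Proof of Lemma 4.1.** The frozen magnitudes of $x'$ are its $|B|-k_B$ smallest magnitudes in the shard. The $|B|-k_B$ frozen magnitudes of $x$ all still occur in $x'$. This proves (a).

Let $\mathrm{In}$ and $\mathrm{Out}$ be the sets that enter and leave the active set. They have equal size, and
$$\delta=\sum_{j\in\mathrm{In}}|x'_j|-\sum_{j\in\mathrm{Out}}|x'_j|\ge|\mathrm{In}|\,\big(\theta(x')-\tau(x')\big).$$
This proves (b).

For (c), replace the largest member of the old frozen set by $j$. At $x'$, the resulting set has the old frozen mass minus $\tau(x)-|x'_j|$. The new frozen set has no larger mass. ∎

**Lemma A.1.** *Under Assumption 5.1, Step 3 of Algorithm 1 gives $x'=x_t-\eta_tu_t$, where:*

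*(a) $u_t$ vanishes on the frozen weights, and $\|u_t\|\le U$.*

*(b) $\langle\nabla F(y_t),\mathbb E_tu_t\rangle\ge\|g_t\|^2-LU^2\eta_t$.*

*(c) If Assumption 5.2 holds and $\eta_t\le s/(2LG)$, then every active $j$ with $0<|x_{t,j}|\le2\|r_0\|_\infty$ satisfies $\mathbb P_t(\operatorname{sign}(x_{t,j})u_{t,j}\ge s/2)\ge p$.*

*Proof.* We can write
$$u_t=D_t\odot M(x_t)\odot\big(h(y_t,\mathcal A_t)+e_t\big),$$
where $D_t\in[1,\frac32]^d$ is determined by $x_t$. For FIARSE with $K=1$, we have $e_t=0$. For pruning-greedy, $D_t=\mathbf 1$ and each local iterate stays within $G\eta_t$ of its start. So in both cases $e_t$ has norm at most $LG\eta_t$ on each shard. This gives (c).

On each shard, $h+e_t$ is zero or an average of vectors of norm at most $G$. This gives (a).

Suppose shard $B$ has $N_B$ holders, and let $\pi_B$ be the probability that at least one is sampled. Then $\pi_B\ge N_B/N$. By symmetry among the holders, $\mathbb E_th=(\pi_BN/N_B)\nabla F(y_t)$ on $B$, as in [1, Lemma C.1]. All these multipliers, and all entries of $D_t$, are at least $1$. Hence
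$$\langle\nabla F(y_t),\mathbb E_tu_t\rangle\ge\|g_t\|^2-G\cdot\sqrt m\,LG\eta_t,$$
which gives (b). ∎

Now assume the hypotheses of Theorem 5.3. Let $\hat\eta_t$ be $\eta_t$ rounded up to the nearest number $\eta_02^{-n}$ with $n\ge0$ an integer. Then $\eta_t\le\hat\eta_t<2\eta_t$.

Call a shard *high* at time $t$ if $\tau(x_t)\ge U\hat\eta_t$, and *low* otherwise. The shard *jumps* in round $t$ if one of the following holds:

- its status at time $t+1$ differs from its status at time $t$;
- it is high at both times and its active set changes.

Let $J_t$ be the number of shards that jump in round $t$.

**Lemma A.2.** $\displaystyle\sum_{t\ge0}\eta_{t+1}\mathbb EJ_t\le4m\eta_0+\frac{8\|r_0\|_1}{ps}$.

*Proof.* A shard without frozen weights is always low and never jumps. Fix any other shard, and write $\theta_t=\theta(x_t)$ and $\tau_t=\tau(x_t)$. Let $W$ be its initial frozen mass and $\delta_t\ge0$ the decrease in round $t$, so that $\sum_t\delta_t\le W$.

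*Status changes.* The times with $\hat\eta_t=\eta_02^{-n}$ form an interval. Since $\tau_t$ is non-increasing, the status changes at most once inside this interval, and at most once on entering it. So status changes contribute at most $2\sum_n\eta_02^{-n}=4\eta_0$.

*Tight times.* Call $t$ *tight* if the shard is high and $\theta_t-\tau_t\le s\eta_t/4$. At a tight time, let $j$ be a smallest active weight. Since $s\le U$,
$$U\eta_t\le\tau_t\le|x_{t,j}|\le\tau_t+s\eta_t/4\le2\|r_0\|_\infty .$$
By Lemma A.1, with conditional probability at least $p$, this weight moves toward zero by an amount in $[s\eta_t/2,U\eta_t]$. It does not cross zero, so $|x_{t+1,j}|\le\tau_t-s\eta_t/4$. Lemma 4.1(c) then gives $\delta_t\ge s\eta_t/4$. Therefore
$$\sum_t\eta_t\,\mathbb P(t\text{ is tight})\le\frac{4W}{ps}.$$

*Exchanges.* Suppose the active set changes in round $t$ and the shard is high at time $t+1$. By Lemma 4.1(b), either $\delta_t>s\eta_{t+1}/4$ or $t+1$ is tight. The first case contributes at most $4W/s$ in total, and the second at most $4W/(ps)$. Summing over the shards completes the proof. ∎

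### A.2 Main Proof of Theorem 5.3

Let $v_t$ equal $y_t$ on high shards and $x_t$ on low shards. On low shards we thus follow the dense iterate, as in [2, 3], but only where the frozen weights are of order $\eta_t$. Consequently,
$$\|v_t-y_t\|\le2\sqrt d\,U\eta_t .$$
By smoothness and Lemma A.1,
$$\begin{aligned}
\mathbb E_tF(v_t-\eta_tu_t)&\le F(v_t)-\eta_t\langle\nabla F(y_t),\mathbb E_tu_t\rangle+\eta_tLU\|v_t-y_t\|+\tfrac12LU^2\eta_t^2\\
&\le F(v_t)-\eta_t\|g_t\|^2+\big(\tfrac32+2\sqrt d\big)LU^2\eta_t^2\\
&\le F(v_t)-\eta_t\|g_t\|^2+C_2\eta_t^2 .
\end{aligned}\tag{3}$$

On a shard that does not jump, $v_{t+1}=v_t-\eta_tu_t$. On any shard, $v_{t+1}$ equals $x_{t+1}$ or $x_{t+1}-r_{t+1}$, while $v_t-\eta_tu_t$ equals $x_{t+1}$ or $x_{t+1}-r_t$. By Lemma 4.1(a), the two vectors differ on that shard by at most $2\|r_0\|$ in norm. Hence
$$F(v_{t+1})\le F(v_t-\eta_tu_t)+2G\|r_0\|J_t .$$

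Subtract $F_*$, multiply by $\eta_{t+1}\le\eta_t$, and use $F\ge F_*$ together with (3):
$$\eta_{t+1}\mathbb E[F(v_{t+1})-F_*]\le\eta_t\mathbb E[F(v_t)-F_*]-\eta_t^2\mathbb E\|g_t\|^2+C_2\eta_t^3+2G\|r_0\|\eta_{t+1}\mathbb EJ_t .$$
Sum over $t_0\le t<T$ and apply Lemma A.2. Since $F(v_{t_0})\le\Phi(x_{t_0})+G\|r_0\|$, we obtain (1). ∎

### A.3 Proof of Theorem 5.5

Shrinking frozen weights does not change the mask, so $y_{t+1}=M(x')\odot x'$. Let $S_{\rm in}$ and $S_{\rm out}$ be the $\ell_1$ masses at $x'$ of the entering and leaving weights. In each shard, equally many weights enter and leave, and the entering ones are at least as large. Thus $S_{\rm out}\le S_{\rm in}$, and
$$\|r_t\|_1-\|r_{t+1}\|_1=S_{\rm in}-(1-\beta)S_{\rm out}\ge\beta S_{\rm in},\qquad\|y_{t+1}-(y_t-\eta_tu_t)\|\le2S_{\rm in}.$$
Smoothness and Lemma A.1(a,b) now give
$$\mathbb EF(y_{t+1})\le\mathbb EF(y_t)-\eta_t\mathbb E\|g_t\|^2+\tfrac32LU^2\eta_t^2+\frac{2G}\beta\,\mathbb E\big[\|r_t\|_1-\|r_{t+1}\|_1\big].$$
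Sum over $t<T$ and use $\frac32U^2\le4mG^2$. ∎

## Appendix B. Proof of Theorem 6.1

### B.1 Preliminary

Take $\bar\eta=\min\{1/70,1/(2LG)\}$. Choose $q_0\in\frac\pi2+2\pi\mathbb Z$ with $q_0\ge9+3\sum_{t<T}\eta_t$. While $q\ge7$, it moves by at most $3\eta_t$ per round. So $q_t\ge9$ for all $t\le T$. Also, $w\ge-5$ implies $z\ge9$, where the two clients have the same $z$-derivative.

Suppose $a\in[2,8]$ is active and $b$ is frozen. Since $V(0,\cdot)=0$, the derivatives at the submodel are
$$-\partial_aF=\lambda_{0,8}(a)-2\chi(w-1),\qquad-\partial_zF=\varepsilon\Big[\lambda_{-5,4}(w)+2\lambda_{1,3}(w)\big(8-I_{0,9}(a)\big)\Big].\tag{4}$$
The last bracket lies in $[0,17]$. The case where $b$ is active is symmetric under $(a,b,w)\mapsto(b,a,-w)$.

**Lemma B.1 (Waiting Phase).** *For every $0\le t_*\le T$, there is $w_0\in[-5,-4]$ such that $(a,b,w)=(8,3,-4)$ at time $t_*$ on every run. Moreover, $\mathbb E\|g_t\|^2\ge\eta_t/5$ for all $t<t_*$.*

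*Proof.* If $(a,b)=(8,3)$ and $w\in[-5,1]$, then neither client moves $a$, and
$$w_{t+1}=w_t+\eta_t\varepsilon^2D(w_t)\,\lambda_{-5,4}(w_t).$$
Here $D$ is the bias of $z$ at threshold $8$, or $1$ for pruning-greedy.

Regard this as a recursion on $[-5,4]$, an interval that it preserves. Its trajectories are non-decreasing in $t$ and continuous in $w_0$, and $-5$ is a fixed point. By the intermediate value theorem, some $w_0\in[-5,-4]$ gives $w_{t_*}=-4$. That trajectory stays in $[-5,-4]$ until time $t_*$, so the algorithm follows it.

During this phase $q$ is active. We have $q_{t+1}=\bar q\mp\alpha$, where $\alpha\in[\eta_t,\frac32\eta_t]$ is determined by $x_t$ and $\bar q=q_t-\alpha\sin q_t$. Since $|\sin\bar q|\ge(1-\alpha)|\sin q_t|$,
$$\mathbb E_t\sin^2q_{t+1}=\cos(2\alpha)\sin^2\bar q+\sin^2\alpha\ge(1-4\eta_t)\sin^2q_t+\tfrac45\eta_t^2 .$$
As $\sin^2q_0=1$ and $(\eta_t)$ is non-increasing, induction gives $\mathbb E\|g_t\|^2\ge\mathbb E\sin^2q_t\ge\eta_t/5$. ∎

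Start from the point given by Lemma B.1. Put $\tau_t=\min\{a_t,b_t\}$, and let $\nu$ be the minimum of $T$ and the first time at which $\tau_t<2$.

**Lemma B.2 (Cycling Phase).** *For $t_*\le t<\nu$, we have $a_t,b_t\in[2,8]$, $w_t\in[-4,4]$ and $\|g_t\|\ge\varepsilon$. In such a round, $a$ and $b$ move by at most $2\sigma\eta_t$, and $w$ moves by at most $26\varepsilon^2\eta_t$.*

*Proof.* We use induction on $t$. In the stated region, $z$ and $q$ are active, and by symmetry we may assume that $a$ is active. By (4), $a$ moves by at most $\frac32(2+\sigma)\eta_t\le2\sigma\eta_t\le1$. Also, $w$ increases by an amount between $0$ and $26\varepsilon^2\eta_t\le1$.

If $a\ge7$, it receives no noise and increases by at most $\frac32\eta_t(8-a)$. If $w\ge3$, it increases by at most $\frac32\eta_t(4-w)$. So the bounds $a\le8$ and $w\le4$ persist.

Finally, (4) gives $|\partial_zF|\ge\varepsilon$ for $w\in[-4,3]$, and $|\partial_aF|\ge1$ for $w\in[3,4]$. ∎

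**Lemma B.3 (Slow Ratchet).** *With $Q=\sum_{t=t_*}^{T-1}\eta_t^2$, we have $\mathbb P(\nu<T)\le26\sigma^2\varepsilon^2Q$.*

*Proof.* Let $t_0=t_*$. For odd $n$, let $t_n$ be the first time after $t_{n-1}$ with $w\ge1$. For even $n\ge2$, let it be the first time after $t_{n-1}$ with $w\le-1$. Epoch $n$ runs from $t_n$ to $\min\{t_{n+1},\nu\}$, and we consider only epochs with $t_n<\nu$. In epoch $0$, the weight $a$ stays at $8$, so $\tau$ does not change.

*Epochs are long.* Between $t_{n-1}$ and $t_n$, the variable $w$ travels a distance of at least $2$. By Lemma B.2, the step sizes of that epoch sum to at least $1/(13\varepsilon^2)$. Each of them is at least $\eta_{t_n}$, so
$$\eta_{t_n}\le13\varepsilon^2\sum_{t_{n-1}\le t<t_n}\eta_t^2,\qquad\text{and hence}\qquad\sum_{n\ge1:\ t_n<\nu}\eta_{t_n}\le13\varepsilon^2Q .\tag{5}$$

*Each epoch is cheap.* Let $n$ be odd; the even case is symmetric. Condition on the history at time $t_n$. In every round of the epoch, $w_t>-1$. So $b$ is either frozen or changes by
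$$D\eta_t\big(\lambda_{0,8}(b_t)\mp\sigma\lambda_{-7,7}(b_t)\big),$$
where the sign is uniform and $D\in[1,\frac32]$ is determined by $x_t$.

Put $\kappa=1/(\sigma^2\eta_{t_n})$. On $[2,8]$ we have $\lambda_{-7,7}^2\le\lambda_{0,8}$. Using $\cosh\xi\le e^{\xi^2/2}$, we find in a round where $b$ is active that
$$\mathbb E_te^{-\kappa(b_{t+1}-b_t)}\le\exp\Big(-\kappa D\eta_t\lambda_{0,8}(b_t)\big(1-\tfrac12\kappa D\eta_t\sigma^2\big)\Big)\le1 .$$
So $e^{-\kappa(b_t-b_{t_n})}$, stopped at the end of the epoch, is a nonnegative supermartingale. Let $Z_n\ge0$ be the supremum of $b_{t_n}-b_t$ over the epoch, including its endpoint. The maximal inequality gives $\mathbb P_{t_n}(Z_n\ge\xi)\le e^{-\kappa\xi}$. Hence $\mathbb E_{t_n}Z_n\le\sigma^2\eta_{t_n}$.

The weight $a$ moves only when $a_t\ge b_t$, and then $a_{t+1}\ge b_{t_n}-Z_n-2\sigma\eta_{t_n}$. So $\tau$ falls by at most $Z_n+2\sigma\eta_{t_n}$ during the epoch. The conditional mean of this quantity is at most $2\sigma^2\eta_{t_n}$.

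Summing over the epochs and using (5) gives $\mathbb E[3-\tau_\nu]\le26\sigma^2\varepsilon^2Q$. By Lemma 4.1(a), $3-\tau_\nu\ge0$. The event $\nu<T$ forces $3-\tau_\nu>1$, so Markov's inequality completes the proof. ∎

### B.2 Main Proof of Theorem 6.1

(a) Put $\mu=\frac12\min\{1,\mathcal E_T\}$ and $\varepsilon^2=\mu/(52\sigma^2)$. Let $t_*$ be the first $t<T$ with $\eta_t<\mu$, or $T$ if there is none. For $t<t_*$, Lemma B.1 gives $\mathbb E\|g_t\|^2\ge\mu/5$.

If $t_*<T$, the definition of $\mathcal E_T$ gives $1/Q\ge\mathcal E_T-\eta_{t_*}\ge\mu$. By Lemma B.3, $\mathbb P(\nu=T)\ge1/2$. Lemma B.2 then gives $\mathbb E\|g_t\|^2\ge\varepsilon^2/2$ for $t_*\le t<T$. This proves (a) with $c=1/(208\sigma^2)$.

(b) Delete the terms $-\cos q$ and $\pm q$ from (2). Both assumptions still hold with the same constants. Start from $(a,b,w,q)=(8,3,-4,9)$, so that $q$ never moves. Lemmas B.2 and B.3 hold with $t_*=0$ and $T=\infty$, where $\tau_\infty$ is the limit of $\tau_t$. Choose $\varepsilon\in(0,1]$ with $26\sigma^2\varepsilon^2\sum_t\eta_t^2\le1/2$. ∎

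## Appendix C. Proof of Proposition 6.3

Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(\xi)=\max\{-4,\min\{4,\xi\}\}$.

**(a)** Let $B$ be the given shard, and give every client the loss
$$f(y)=\sum_{j\in B}\psi(y_j-2)-\frac n4\,\psi\Big(\frac1n\sum_{j\in B}y_j\Big).$$
Its gradient is bounded and Lipschitz. It is bounded below because $4|\xi|-8\le\psi(\xi)\le4|\xi|$.

Fix $x$ and number the coordinates of $B$ by decreasing magnitude, using the tie rule. Let $k$ be the largest budget, and let $S_i$ be the sum of the weights of $B$ kept by client $i$. For $j\le k$, let $H_j\ne\emptyset$ be the set of clients holding coordinate $j$. Coordinate $j$ of $g(x)$ equals $(|H_j|/N)\,e_j$, where
$$e_j=\psi'(x_j-2)-\frac1{4|H_j|}\sum_{i\in H_j}\psi'(S_i/n).$$

Suppose $\|g(x)\|<1/(16nN^2)$. Then $|e_j|<1/(16nN)$ for $j\le k$. So $|\psi'(x_j-2)|\le\frac32$, which gives $x_j\in[\frac12,\frac72]$. All arguments of $\psi'$ above therefore lie in its linear range, and
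$$x_j=2+\frac{\bar S_j}{4n}+e_j,$$
where $\bar S_j$ is the average of $S_i$ over $H_j$.

We have $\bar S_k=\max_iS_i$. The set $H_1$ contains a client with a smaller budget, whose sum is smaller by at least $\frac12$. Hence $\bar S_1\le\bar S_k-1/(2N)$, and
$$x_k-x_1>\frac1{8nN}-\frac2{16nN}=0 .$$
Both weights are positive, so this contradicts the ranking.

**(b)** This part and the next use one shard with weights $(a,b,z)$ and budget $2$. Put $\zeta=z-6$ and
$$\Psi(a,z)=\chi(a)\psi(\zeta)+(1-\chi(a))\psi(\zeta-1).$$
The function $\Psi$ is nonnegative and has a bounded Lipschitz gradient. For $\zeta\in[0,1]$, its $z$-derivative at the submodel is $\zeta$ if $a\ge2$ is active, and $\zeta-1$ if $a$ is masked.

Take $F_\pm=\psi(a-4\pm1)+\Psi(a,z)$, sample one client per round, and start at $(4,0,6.5)$. Assumption 5.2 holds trivially because $r_0=0$. Throughout the run, $a\in(3,5)$ and $\zeta\in[0,1]$, so the threshold in round $t$ is $a_t$.

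Client $-$ increases $a$, which therefore stays active. Its round ends with $\zeta_{t+1}\ge(1-\frac32\eta_t)\zeta_t$. Client $+$ decreases $a$ in its first step, so $a$ is masked in the remaining $K-1$ steps. Its round ends with
$$\zeta_{t+1}\ge\big(1-\tfrac32\eta_t\big)\Big(\zeta_t+\frac{K-1}K\eta_t\Big)\ge\big(1-\tfrac32\eta_t\big)\zeta_t+\frac{\eta_t}4 .$$
Thus $\mathbb E\zeta_{t+1}\ge(1-\frac32\eta_t)\mathbb E\zeta_t+\eta_t/8$, and induction gives $\mathbb E\zeta_t\ge1/12$. Since $\|g_t\|\ge\zeta_t$, the claim follows from Jensen's inequality.

**(c)** Take $F=\psi(a-2)+\psi(b-2)+\Psi(a,z)$. Put $\rho=1-\frac32\eta$ and start at $(3,2+\sqrt\rho,6.5)$.

The active one of $a,b$ is the smallest active weight, so its bias is $\frac32$ and its distance to $2$ is multiplied by $\rho$. Hence $a$ is active in even rounds and $b$ in odd rounds. An even round followed by an odd round acts by
$$\zeta\mapsto(1-\alpha')(1-\alpha)\zeta+\alpha',\qquad\alpha,\alpha'\in[\eta,\tfrac32\eta].$$
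This map preserves $[\frac13,\frac23]$, because $\alpha\le2\alpha'$ and $\alpha'(1+2\alpha)\le2\eta\le2\alpha$. In even rounds, $\|g_t\|\ge\zeta_t\ge\frac13$. In odd rounds, $\|g_t\|\ge1-\zeta_t\ge1-\zeta_{t-1}\ge\frac13$. ∎
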